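# A criterion for exponentially accurate covariant quantum codes, attained by random symmetric unitaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional quantum code with a continuous group of transversal logical gates can correct erasures only approximately. For the standard $U(1)$ and $SU(d)$ actions on $n$ sites, the best single-erasure error is of order $1/n$. We study what happens when the action may be chosen freely. For $U(1)$ acting on qubits with random, exponentially large charges, Haar-random symmetric unitaries give codes that correct $\tau n$ erasures at any rate below $1-2\tau$ with worst-case error $2^{-\Omega(n)}$. Optimized over all charges, the error is $2^{-\Theta(n)}$ for every fixed $0<\tau<1/2$, and $n^{-(1/2+o(1))n}$ for one erasure.

We then treat all compact groups acting on sites of bounded dimension, allowing a constant number of copies of each site and $O(n)$ neutral sites. In this setting, exponential accuracy against linearly many erasures is possible if and only if every group element with a small average physical rotation angle has an exponentially small logical angle. Random symmetric unitaries, applied after a fixed covariant channel, achieve this accuracy whenever it is possible. Under weak depolarizing noise they also match the Choi error of the best covariant code on the original sites, up to a factor of two and an exponentially small term. For projectively faithful logical actions, the corresponding criterion for exact codes of linear distance is a converse to the Eastin–Knill theorem.

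## I. Introduction

Quantum error correction protects a logical system by spreading it over many physical sites [1]. The encoding is often required to respect a symmetry, so that each logical transformation in a group $G$ is carried out by acting on the sites separately. Such *covariant codes* describe transversal gates, protected reference frames and global symmetries in holography [2–4].

The Eastin–Knill theorem forbids a finite-dimensional code that corrects erasures exactly from having a continuous group of transversal logical gates [5]. Its robust versions bound the error in terms of the physical charges [3,4,6–8]. Kong and Liu [9] studied the Hamming-weight action of $U(1)$ and the fundamental action of $SU(d)$, and showed that Haar-random symmetric unitaries meet these bounds, with single-erasure error of order $1/n$. Later work has addressed circuit constructions and further noise models for these actions [10–12].

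This leaves open a more basic question: which transversal actions admit accurate codes, and are random symmetric unitaries close to optimal for all of them? We answer it for sites of bounded dimension, up to a constant factor in length. The main results are as follows.

1. **The $1/n$ law for $U(1)$ depends on the choice of charges.** With random, exponentially large charges, covariant qubit codes approach the quantum Singleton bound with exponentially small error (Theorem 1). Lower bounds valid for all charges determine the optimal error at a constant erasure fraction and for a single erasure (Theorems 2 and 3).
2. **Random symmetric unitaries are near-optimal for every compact group.** Under weak depolarizing noise, a random code on $O(n)$ sites has Choi error at most $2\epsilon+2^{-\Omega(n)}$ whenever some code on the original $n$ sites has Choi error $\epsilon$ (Theorem 4).
3. **There is only one obstruction to exponential accuracy.** Against linearly many erasures, it is a group element that rotates the sites little on average and has a logical effect that is not exponentially small (Theorem 5). An analogous criterion characterizes exact codes of linear distance when the logical action is projectively faithful (Theorem 6).

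In items 2 and 3 the group may depend on $n$, and the logical system has at most $n$ qudits. The codes use a constant number of copies of each site together with neutral sites, and the approximate encoders are channels. We make no claim about efficient encoding or decoding.

Large charges were already known to reduce the error when the sites are large clocks or rotors [2–4]. Storing $t+1$ clocks in binary gives qubit codes of length $O(t\log(1/\epsilon))$ against $t$ erasures. Theorem 1 reduces this to $O(t+\log(1/\epsilon))$. Random frequencies have been used in phase estimation [13], and the equidistribution of random subset sums is classical [14]. Our general construction starts from the reference-frame encoder of Refs. [2,4,8], and its optimality proof uses the channel simulation idea of quantum metrology [15]. Our exact construction adapts a moment-matching argument of Sherstov [16] to noncommuting operators.

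Exact nonadditive codes with transversal phase gates appear in Refs. [17,18], the latter using subset sums. Constant-rate examples with gates of fixed order appear in Refs. [19,20]. A finite classification, a structure theorem and an angle bound for exact codes are given in Refs. [21,22], and we claim no novelty for the $\epsilon=0$ case of our lower bounds.

Section II fixes the setting. Sections III and IV treat $U(1)$ and general groups, each giving the construction, its performance and a comparison with fundamental limits. Section V treats exact codes, and Sec. VI lists open problems. The appendices contain the remaining proofs.

## II. Preliminaries

### A. Approximate error correction and complementary channels

An encoder $\mathcal E$ is a channel from a logical system $L$ of dimension $K$ to a system $S$ of qudits of fixed dimension $d$. Its Stinespring isometry is $V:L\to S\otimes J$. The environment holds $J$ as well as whatever the noise leaks.

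The purified distance $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$ is a metric, and
$$\tfrac12\|\rho-\sigma\|_1\le P(\rho,\sigma)\le\|\rho-\sigma\|_1^{1/2}.\tag{1}$$
The *worst-case error* is the purified distance between the input and the decoded output, maximized over inputs with a reference $R$ and minimized over decoders. The *Choi error* uses only the maximally entangled input. If $\mathcal C$ is the channel from $L$ to the environment, then [23]
$$\epsilon_{\rm worst}=\min_\zeta\max_\psi P\big((\mathcal C\otimes\mathrm{id})(\psi),\ \zeta\otimes\psi^R\big).\tag{2}$$
The same identity holds for the Choi error with $\psi$ maximally entangled.

We use two consequences. First, if two environment channels are $\eta$-close in diamond norm, their errors differ by at most $\sqrt\eta$. Second, for a code of worst-case error $\epsilon$, the environment states of any two inputs are $4\epsilon$-close in trace norm.

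A code *corrects $t$ erasures with error $\epsilon$* if $\epsilon_{\rm worst}\le\epsilon$ for every erased set $E$ of at most $t$ sites. *Depolarizing noise of rate $p$* replaces each site independently by the maximally mixed state with probability $p$. Pauli operators on qudits are products of clock and shift operators.

### B. Covariant codes and rotation angles

An *action* consists of a compact group $G$, continuous unitary representations $u_1,\dots,u_n$ on the sites, and a representation $u_L$ on $L$. With $u_S=\bigotimes_i u_i$, the code is covariant if
$$\mathcal E\big(u_L(g)\rho\, u_L(g)^\dagger\big)=u_S(g)\,\mathcal E(\rho)\,u_S(g)^\dagger$$
for all $g$ and $\rho$. A site is *neutral* if $G$ acts trivially on it. A *bounded extension* of an action has a constant number of copies of each site, together with $O(n)$ neutral sites.

For a unitary $u$ with eigenvalues $e^{2\pi i\phi_j}$, let $|u|\in[0,1/2]$ be the largest distance in $\mathbb R/\mathbb Z$ between two of the $\phi_j$. Up to a phase, $u=e^{2\pi ih}$ with $\|h\|\le|u|$. Since $2\pi|u|$ is the largest angle by which $u\otimes\bar u$ moves a vector, we have $|uv|\le|u|+|v|$. Define
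$$a(g)=\sum_{i=1}^n|u_i(g)|,\qquad \omega(\delta)=\max\{|u_L(g)|:\ a(g)\le\delta n\}.\tag{3}$$
Thus $a(g)$ is the total physical angle of $g$, and $\omega(\delta)$ is the largest logical angle available at average physical angle $\delta$.

### C. Concentration for random symmetric unitaries

A *symmetric unitary* is one that commutes with $u_S(G)$. It has the form $\bigoplus_\lambda I\otimes U_\lambda$, where $U_\lambda$ acts on the multiplicity space of the irreducible representation $\lambda$. The next two lemmas, proved in Appendix A, reduce a random code to its average.

**Lemma 1.** *Let $S$ have $N$ sites, and let $V_0:L\to S\otimes J$ be an isometry whose range meets only sectors of multiplicity at least $D$. Put $V=(U\otimes I)V_0$, with $U$ a Haar-random symmetric unitary. For any finite set $\mathcal O$ of contractions on $S\otimes J$, with probability at least $1-e^{-N}$,*
$$\max_{O\in\mathcal O}\|V^\dagger OV-\mathbb E\,V^\dagger OV\|\le C\sqrt{(K+N+\ln|\mathcal O|)/D},$$
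*where $C$ is an absolute constant.*

**Lemma 2.** *Let $\mathcal V,\mathcal V'$ be channels from $L$ to $S\otimes J$. Suppose that*
$$\|\mathcal V^\dagger(O\otimes W)-\mathcal V'^\dagger(O\otimes W)\|\le\eta$$
*for all Paulis $O$ on $S$ of weight at most $w$ and all Paulis $W$ on $J$. Then the resulting environment channels differ in diamond norm by at most:*

1. *$d^{|E|}\eta\dim J$, for erasure of a set $E$ with $|E|\le w$;*
2. *$|\mathcal A|\,\eta\dim J+2^{-\Omega(N)}$, for independent Pauli noise with error probability at most a constant $p_0$ per site. Here $w\ge4p_0N$, and $\mathcal A$ is the set of Paulis of weight at most $2p_0N$.*

## III. $U(1)$ symmetry

### A. Covariant codes from random charges

Give the $i$th physical qubit an integer charge $q_i$, so that $u_i(\theta)=\mathrm{diag}(1,e^{2\pi iq_i\theta})$. The basis state $|y\rangle$ then has charge $q\cdot y$. The $k$ logical qubits carry the Hamming-weight charge $|x|$.

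**Definition 1.** Choose $q_1,\dots,q_n$ independently and uniformly from $\{1,\dots,M\}$. Let $b$ be a most frequent value of $q\cdot y$ on $\{0,1\}^n$. Let $V_0$ send the logical basis states $|x\rangle$ to distinct basis states of charge $b+|x|$. The *$(n,k;M)$ random code* is $V=UV_0$, where $U$ is a Haar-random charge-conserving unitary.

The proof below shows that $V_0$ exists with high probability. Covariance follows from $u_S(\theta)V=e^{2\pi ib\theta}Vu_L(\theta)$. For $M=1$ this is the ensemble of Ref. [9] near half filling.

### B. Performance of random $U(1)$-covariant codes

**Theorem 1.** *Fix $\kappa,\tau>0$ with $\kappa+2\tau<1$. There is $\gamma>0$ such that, for $M=\lceil2^{\gamma n}\rceil$ and $k\le\kappa n$, the $(n,k;M)$ random code is defined and corrects $\tau n$ erasures with error $2^{-\Omega(n)}$, with probability $1-2^{-\Omega(n)}$.*

*Proof.* Put $\beta=(1-2\tau)/8$, $\gamma=\min\{\beta^2,(1-\kappa-2\tau)/2\}$ and $\theta_0=1/(4\beta M)$.

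We first show that every $\theta$ outside $[-\theta_0,\theta_0]$ rotates many qubits. For $\theta_0\le|\theta|\le1/2$, summing a geometric series gives
$$\mathbb E\sin^2(\pi q_i\theta)\ge\frac12-\frac1{4M|\theta|}\ge\frac12-\beta.$$
By Hoeffding's inequality, the average of $\sin^2(\pi q_i\theta)$ over $i$ is at least $\frac12-2\beta$, except with probability $e^{-2\beta^2n}$. This average is $\pi M$-Lipschitz in $\theta$. A union bound over $O(M/\beta)$ grid points shows that, with probability $1-2^{-\Omega(n)}$, it is at least $\frac12-3\beta$ throughout the range.

Fix such charges. Since $\frac12-\tau=4\beta$, every $E$ with $|E|\le\tau n$ satisfies
$$\prod_{i\notin E}|\cos(\pi q_i\theta)|\le e^{-\beta n/2}\qquad(\theta_0\le|\theta|\le\tfrac12).\tag{4}$$

Let $f_E(s)$ be the probability that $\sum_{i\notin E}q_iy_i=s$ for uniform $y$. Fourier inversion and (4) give, for all $s$ and $0\le j\le k$,
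$$|f_E(s+j)-f_E(s)|\le2\pi k\theta_0^2+2e^{-\beta n/2}=O(n/M^2).\tag{5}$$
By the choice of $b$, we have $Z:=f_\emptyset(b)\ge1/(nM+1)$. So (5) is at most $\Delta Z$, where $\Delta=O(n^2/M)$. Taking $E=\emptyset$ shows that, for large $n$, each sector $b+j$ has dimension at least $D=2^n/(4nM)\ge2^k$. Hence $V_0$ exists.

Averaged over $U$, the encoder measures $j=|x|$ and prepares the maximally mixed state of charge $b+j$. The marginal of that state on $E$ is diagonal, with entries
$$p_j(y_E)=\frac{2^{-|E|}f_E(b+j-q_E\cdot y_E)}{f_\emptyset(b+j)}.$$
By (5), $\|f_\emptyset(b+j)p_j-Zp_0\|_1\le\Delta Z$, so $\|p_j-p_0\|_1\le2\Delta$. The average environment channel is therefore within $2\Delta$ of a constant channel.

Finally, apply Lemma 1 to all Paulis, and then Lemma 2 with $J$ trivial. With probability at least $1-e^{-n}$, for all $E$ at once, the actual environment channel is within
$$O\Big(2^{\tau n}\sqrt{(2^k+n)/D}\Big)\le\mathrm{poly}(n)\,2^{-(1-\kappa-2\tau-\gamma)n/2}$$
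of its average. Equations (1) and (2) finish the proof. ∎

The accuracy is high enough to correct errors at unknown locations as well.

**Corollary 1.** *There is a constant $p_0>0$ such that the codes of Theorem 1 with $\kappa=\tau=1/4$ have worst-case error $2^{-\Omega(n)}$ under independent Pauli noise with error probability at most $p_0$ per qubit.*

*Proof.* Let $\epsilon\le2^{-cn}$ be the erasure error. Compare the encoder with the constant channel that prepares $V|0\rangle$. The hypothesis of Lemma 2 holds with $\eta=4\epsilon$ and $w=n/4$. Choose $p_0\le1/16$ so small that $|\mathcal A|\le2^{cn/2}$. ∎

From now on we also take $p_0$ small enough that $|\mathcal A|\le d^{N/10}$ on $N$ qudits.

As gates, the large charges enter only through the angles $q_i\theta$ modulo one. Small independent symmetric errors in these angles average to dephasing noise, which Corollary 1 covers.

### C. Comparisons with fundamental limits

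With Hamming-weight charges, every code has error at least $k/(2n)$ [3,9], which is a constant at constant rate. For general charges that bound is divided by $\max_i|q_i|$, so it sets no limit once the charges are free. The next theorem depends only on rotation angles, and holds for any group.

**Theorem 2.** *If a covariant code corrects $t$ erasures with error $\epsilon$, then every $g$ with $4a(g)+8\le t$ satisfies*
$$\epsilon\ge22^{-4a(g)-6}\,|u_L(g)|^2.$$

*Proof.* Take a minimal Stinespring isometry $V$. By covariance, $(u_S(g)\otimes I)Vu_L(g)^\dagger$ is another minimal dilation of the same channel. Hence $(u_S(g)\otimes w)V=Vu_L(g)$ for some unitary $w$ on $J$.

Put $s=|u_L(g)|$, and choose eigenvectors $\psi_0,\psi_1$ of $u_L(g)$ with eigenvalues $z$ and $ze^{2\pi is}$. Absorbing all phases into the factor on $J$, write
$$z^{-1}u_S(g)\otimes w=e^{2\pi iX},\qquad X=h_J+\sum_ih_i,$$
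where $\|h_i\|\le|u_i(g)|$ and $\|h_J\|\le1/2$. Let $m=\lceil a(g)+1/2\rceil$, so that $\|X\|\le m$. A measurement of $X$ gives an integer in the state $V\psi_0$, and an element of $\mathbb Z+s$ in the state $V\psi_1$.

Consider the operator
$$Q=\prod_{j=-m}^m(X-j)^2.$$
Its expectation in $V\psi_0$ is zero. At a point $x=j_0+s\in[-m,m]$ with $j_0$ an integer,
$$\prod_{j=-m}^m|x-j|\ge s\,2^{-2m}(m+j_0)!\,(m-j_0)!\ge s\,2^{-4m}(2m)!.$$
So the expectation of $Q$ in $V\psi_1$ is at least $s^22^{-8m}((2m)!)^2$.

Now expand $Q$ into products of the $h_i$ and $h_J$. Each product acts on $J$ and on at most $4m+2\le t$ sites, and the norms of the terms sum to at most $(2m)^{4m+2}$. The two expectations of each term differ by at most $4\epsilon$ times its norm. Using $(2m)!\ge(2m/e)^{2m}$ and $16m^2\le2^{4m}$, we obtain
$$\epsilon\ge\frac{s^2}{16m^2(4e)^{4m}}\ge s^2\,22^{-4m}.$$
Finally, $4m\le4a(g)+6$. ∎

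Let $\epsilon_*(n,t)$ be the infimum of the error against $t$ erasures over all $U(1)$-covariant codes on $n$ qubits. The infimum includes all physical charges and all nonscalar logical representations.

**Theorem 3.** *For every fixed $0<\tau<1/2$,*
$$\epsilon_*(n,\lfloor\tau n\rfloor)=2^{-\Theta(n)}.$$
*For one erasure,*
$$\epsilon_*(n,1)=n^{-(1/2+o(1))n}.$$

*Proof.* Theorem 1 gives the first upper bound. For the lower bound, let $t\ge16$ and $B=\lceil8n/t\rceil$. Let $q_i$ be the charge difference on qubit $i$, and let $\ell\ne0$ be a difference of two logical charges.

Divide $(\mathbb R/\mathbb Z)^n$ into $B^n$ cubes of side $1/B$. Among the values $\theta_j=j/(2\ell B^n)$ with $0\le j\le B^n$, two give vectors $(q_i\theta_j)_i$ in the same cube. Their difference $\theta$ has $a(\theta)\le t/8$ and $|u_L(\theta)|\ge1/(2B^n)$. Theorem 2 gives
$$\epsilon_*(n,t)\ge\tfrac14\,22^{-t}\lceil8n/t\rceil^{-2n},\tag{6}$$
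which is $2^{-O(n)}$ for $t=\lfloor\tau n\rfloor$. The single-erasure statement is proved in Appendix B. ∎

## IV. General compact symmetry

### A. Covariant codes from symmetric unitaries

Fix any action with $K\le d^n$. Let $F$ consist of $r$ copies of each site, with representation $u_F$. Let $F'$ and $L'$ be neutral registers of $rn$ and $n$ qudits. The total length is $N=(2r+1)n$. Put $|\Phi_g\rangle=(u_F(g)\otimes I)|\Phi\rangle$, where $\Phi$ is maximally entangled on $FF'$, copy by copy.

**Definition 2.** The *$r$-fold random code* applies the channel
$$\mathcal E_0(\rho)=\int_G dg\ |\Phi_g\rangle\langle\Phi_g|^{FF'}\otimes\big(u_L(g)^\dagger\rho\,u_L(g)\big)^{L'}$$
and then a Haar-random symmetric unitary on $FF'L'$.

Invariance of the Haar measure on $G$ shows that $\mathcal E_0$ is covariant, and hence so is the code. The channel $\mathcal E_0$ is a reference-frame encoder [2,4] with its data register left unprotected. By the *assisted error* we mean the error of $\mathcal E_0$ when the noise acts on $F$ only.

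**Lemma 3.** *Let $r$ be a sufficiently large constant, depending only on $d$. With probability at least $1-e^{-N}$, the error of the $r$-fold random code exceeds the assisted error by at most $2^{-\Omega(n)}$. This holds for both error measures, for all erasures of at most $n$ sites, and for depolarizing noise of rate $p\le p_0$.*

*Proof.* Dilate $\mathcal E_0$ by sending $\psi$ to the function $g\mapsto\Phi_g\otimes u_L(g)^\dagger\psi$. We may take $J\subset L^2(G)$ to be spanned by products of an entry of $u_L(g)^\dagger$ with one monomial of degree $r$ in the entries of each $u_i(g)$. Thus
$$\dim J\le K^2(r+1)^{d^2n}.$$

All unitaries on $F'L'$ are symmetric, so we may average over them first. This replaces $F'L'$ by the maximally mixed state. What remains on $F$ lies in the span of the operators
$$\mathrm{Tr}_{F'}|\Phi_g\rangle\langle\Phi_{g'}|=u_F(gg'^{-1})/\dim F.$$
These commute with every symmetric unitary, so further averaging changes nothing. The noise is a product over sites. Hence the average environment channel is the assisted environment channel tensored with a fixed state.

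Every multiplicity is at least $d^{(r+1)n}$, because of the neutral registers. Apply Lemma 1 to all products of Paulis on $S$ and $J$. It gives $\eta\le\mathrm{poly}(n)\,d^{-rn/2}$. By Lemma 2, the environment channel differs from its average by at most
$$\mathrm{poly}(n)\,d^{-rn/2}\,d^{2n}(r+1)^{d^2n}\max\{d^n,d^{N/10}\}+2^{-\Omega(n)}.$$
This is $2^{-\Omega(n)}$ for large $r$. ∎

### B. Performance of random covariant codes

The assisted decoder only has to estimate $g$. We now show that every covariant code, whatever its structure, supplies a suitable estimator. For channels or unitaries on $L$, let $\mathrm{dist}$ denote the purified distance between their Choi states.

**Lemma 4.** *For $0<p<1$ there is a probability density $\nu$ on $PU(d)$, depending only on $d$ and $p$, with the following properties.*

1. *It is strictly positive and is a finite linear combination of characters.*
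2. *Suppose a covariant code has Choi error $\epsilon$ under depolarizing noise of rate $p$. Then there is an estimator $\hat g$ which, given $y_i=h_iu_i(g)$ with independent $h_i\sim\nu$, satisfies for every $g$*
$$\mathbb E\,\mathrm{dist}\big(u_L(\hat g),u_L(g)\big)^2\le4\epsilon^2.$$

*Proof.* A random unitary with a conjugation-invariant law averages to a depolarizing channel. For the density proportional to $|\mathrm{Tr}\,h|^{2s}$, the rate tends to zero as the integer $s$ grows. For the uniform density the rate is one. A mixture of the two, with $s$ large, therefore has rate $p$ and satisfies the first property. Call it $\nu$.

Let $\mathcal D$ be an optimal decoder. For $y\in PU(d)^n$, let $\Lambda_y$ be the logical channel obtained by encoding, applying $\bigotimes_iy_i$, and decoding with $\mathcal D$. The squared fidelity with a pure state is linear, so
$$\mathbb E_h\,\mathrm{dist}(\Lambda_h,\mathrm{id})^2=\epsilon^2.$$
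For $y_i=h_iu_i(g)$, covariance says that $\Lambda_y$ is $u_L(g)$ followed by $\Lambda_h$. Thus $\mathrm{dist}(\Lambda_y,u_L(g))=\mathrm{dist}(\Lambda_h,\mathrm{id})$.

Choose $\hat g(y)$ to minimize $\mathrm{dist}(\Lambda_y,u_L(\hat g))$. The triangle inequality gives
$$\mathrm{dist}\big(u_L(\hat g),u_L(g)\big)\le2\,\mathrm{dist}(\Lambda_h,\mathrm{id}).$$
Square and average. ∎

**Theorem 4.** *For every $d$ and $0<p\le p_0$ there is $r$ with the following property. Take any action on $n$ sites with $K\le d^n$, and suppose some covariant code on these sites has Choi error $\epsilon$ under depolarizing noise of rate $p$. Then, with probability at least $1-e^{-n}$, the $r$-fold random code has Choi error at most $2\epsilon+2^{-\Omega(n)}$ at the same noise rate. All constants are independent of the group and its representations.*

*Proof.* By Lemma 3, it suffices to bound the assisted error by $2\epsilon$. For each $i$, the assisted decoder holds $r$ depolarized Choi states of $w=u_i(g)$. We show that it can produce an exact sample $hw$ with $h\sim\nu$.

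Since $p<1$, tomography gives an estimate that converges to $w$ in probability as $r\to\infty$, uniformly on $PU(d)$. By acting on the two halves of the Choi states, the decoder can first replace $w$ by $v_1wv_2$ with independent Haar-random $v_1,v_2$. It then undoes these on the estimate. The result has the form $h'w$, where the law $\mu_r$ of $h'$ is conjugation invariant, does not depend on $w$, and tends to the point mass at the identity.

Write $\nu=\sum_\pi\nu_\pi\chi_\pi$, a finite sum of irreducible characters. Convolution with $\mu_r$ multiplies $\chi_\pi$ by a scalar $m_\pi(r)\to1$. Define
$$\nu'=\sum_\pi\frac{\nu_\pi}{m_\pi(r)}\chi_\pi.$$
This function is real, has integral one, and satisfies $\nu'*\mu_r=\nu$. It converges uniformly to $\nu>0$, so it is a probability density once $r$ is large in terms of $d$ and $p$. Multiplying $h'w$ on the left by an independent sample from $\nu'$ gives the required sample.

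The decoder does this for every $i$, computes the estimator of Lemma 4, and applies $u_L(\hat g)$ to $L'$. The logical channel is then a mixture of the unitaries $u_L(\hat g)u_L(g)^\dagger$. Its squared Choi error is at most $4\epsilon^2$. ∎

For erasures, the function $\omega$ of Eq. (3) decides whether exponential accuracy is possible.

**Theorem 5.** *Fix $d$, and consider a sequence of actions on $n\to\infty$ sites with $K\le d^n$. The following are equivalent.*

1. *On some bounded extension, there are covariant codes that correct $\Omega(n)$ erasures with error $2^{-\Omega(n)}$.*
2. *For some constant $\delta>0$, $\omega(\delta)\le2^{-\Omega(n)}$.*
3. *For some constant $r$, the $r$-fold random codes correct $\Omega(n)$ erasures with error $2^{-\Omega(n)}$, with probability at least $1-e^{-n}$.*

*Proof.* Statement 3 implies statement 1.

Assume statement 1, with $r$ copies of each site, $cn$ erasures and error at most $2^{-cn}$. An element with $a(g)\le\delta n$ has total angle at most $r\delta n$ on the extension. For small $\delta$, Theorem 2 applies and gives
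$$\omega(\delta)^2\le22^{4r\delta n+6}\,2^{-cn}.$$
For a small enough constant $\delta$, this proves statement 2.

Assume statement 2, with $\delta\le1/2$, and erase at most $\delta n/4$ sites. For each $i$ whose copies all survive, the assisted decoder estimates $u_i(g)$ by tomography. For large $r$, its estimate $y_i$ satisfies $|y_iu_i(g)^\dagger|\le\delta/4$, except with probability $\delta/8$. For the other indices it sets $y_i=I$.

The estimates are independent given $g$. With probability $1-2^{-\Omega(n)}$, at most $\delta n/4$ of them fail, and then
$$\sum_i|y_iu_i(g)^\dagger|\le\frac{\delta n}4+\frac12\cdot\frac{\delta n}2=\frac{\delta n}2.$$
The decoder chooses $\hat g$ to minimize $\sum_i|y_iu_i(\hat g)^\dagger|$ and applies $u_L(\hat g)$. The triangle inequality gives $a(\hat gg^{-1})\le\delta n$, so the remaining logical unitary is within $2\pi\omega(\delta)$ of a phase. The assisted worst-case error is at most $2\pi\omega(\delta)+2^{-\Omega(n)}$. Lemma 3 gives statement 3. ∎

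### C. Comparisons with fundamental limits and known protocols

The criterion separates $U(1)$ from non-Abelian continuous symmetry. Suppose $G$ contains an image of $SU(2)$ that acts nontrivially on $L$. Its diagonal circle has weights between $-(d-1)$ and $d-1$ on every site, and has two logical weights differing by $2$. Taking the parameter $\delta/(2d)$ shows that $\omega(\delta)\ge\delta/d$ for $\delta\le1/2$. So no choice of representations gives exponential accuracy, in agreement with Ref. [3]. Theorem 4 still applies to these groups.

The metrological bounds of Refs. [6,7] use the Fisher information, which measures local distinguishability. Lemma 4 gives a global estimator, so it also limits how many gates a code can distinguish. This determines the cost of rotating every logical qubit independently.

**Corollary 2.** *Fix $0<p\le p_0$ and let $0<\epsilon\le1/100$. Let $U(1)^k$ act by independent $Z$ rotations on $k$ logical qubits. Over all transversal actions on qubits, the least length of a covariant code with Choi error at most $\epsilon$ under depolarizing noise of rate $p$ is $\Theta(k\log(k/\epsilon))$.*

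*Proof.* For the upper bound, encode each logical qubit separately by Corollary 1, with error $\epsilon/\sqrt k$.

For the lower bound, choose $g$ uniformly. By Lemma 4 and Markov's inequality, the estimator is within distance $4\epsilon$ with probability at least $3/4$. The conditional density of the observations is at most $B^n$, where $B=\max\nu$. Integrating over the observations gives
$$\tfrac34\le B^n\,\mathrm{vol}\{\theta:\mathrm{dist}(u_L(\theta),I)\le4\epsilon\}.$$
For $\theta\in[-\frac12,\frac12]^k$, the squared distance is $1-\prod_j\cos^2(\pi\theta_j)$. Since $\cos^2(\pi\theta_j)\le e^{-\pi^2\theta_j^2}$, the set lies in a Euclidean ball of radius $2\epsilon$. Its volume is at most $(9\epsilon/\sqrt k)^k\le(\epsilon/k)^{k/2}$. Take logarithms. ∎

## V. On exact codes

The Eastin–Knill theorem says that transversal gates connected to the identity act trivially on an exact code. At linear distance, Theorem 2 extends this to every gate of small average angle. For faithful logical actions, this necessary condition is also sufficient.

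**Theorem 6.** *Fix $d$, and consider a sequence of actions with $K\le d^n$ in which $u_L(g)$ is a scalar only for $g=1$. Exact covariant codes of distance $\Omega(n)$ exist on some bounded extension if and only if, for some constant $\delta>0$ and all large $n$,*
$$a(g)>\delta n\qquad\text{for all }g\ne1.$$
*When this holds with $\delta\le1/2$, there are isometric codes correcting $\lfloor\delta n/2\rfloor$ erasures.*

*Proof.* Necessity is Theorem 2 with $\epsilon=0$.

For sufficiency, cover $PU(d)$ by a constant number $C$ of sets of diameter at most $\delta$. Distinct elements of $G$ cannot lie in the same product of these sets, so $|G|\le C^n$.

Let $F$ consist of $r$ copies of each site, and put $t=\lfloor\delta n/2\rfloor$. Consider the unitaries $u_F(g)O$, where $O$ is a Pauli of weight at most $t$. Their number is at most $T=(Cerd^2)^n$. For a fixed $g$, they are orthonormal in the normalized trace inner product.

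For $g\ne g'$, two such Paulis touch copies of at most $2t$ original sites. The angles of $g'^{-1}g$ on the other sites sum to at least $\delta n/2$, so their squares sum to at least $\delta^2n/4$. Every unitary $u$ on one site satisfies $|\mathrm{Tr}\,u/d|^2\le1-16|u|^2/d^2$. Hence the inner product has modulus at most
$$\eta=e^{-2r\delta^2n/d^2}.$$
Choose the constant $r$ so large that $T\eta\le1/4$.

Following Ref. [16], we now remove the small overlaps with the identity exactly. Let $X$ be the orthogonal projection of $I$ onto the span of the $u_F(g)O$ with $g\ne1$. The Gram matrix is diagonally dominant, so each coefficient of $X$ has modulus at most $\eta/(1-T\eta)$. Thus $\|X\|\le1/3$. The span is closed under adjoints, since conjugation by $u_F(g)$ preserves supports. So $X$ is Hermitian, and $\sigma\propto I-X$ is a state with
$$\mathrm{Tr}\big(\sigma\,u_F(g)O\big)=0\qquad(g\ne1,\ O\text{ acting on at most }t\text{ sites}).\tag{7}$$

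Purify $\sigma$ to $|f\rangle$ on $FF'$, and define
$$V|\psi\rangle=|G|^{-1/2}\sum_g u_F(g)|f\rangle\otimes u_L(g)^\dagger|\psi\rangle.$$
Then $u_F(g)V=Vu_L(g)$. Let $O$ act on at most $t$ sites of $F$. By (7), all terms of $V^\dagger OV$ with two different group elements vanish, and the remaining terms are scalars. In particular, $V$ is an isometry.

Finally, encode $F'$ and the data register in an exact code of distance greater than $t$ on $O(n)$ neutral qudits. Such codes exist by the quantum Gilbert–Varshamov bound [24], applied to each prime factor of $d$. Every Pauli of weight at most $t$ now compresses to a scalar on the code space, so the code corrects $t$ erasures exactly. ∎

**Corollary 3.** *Let $G$ be a finite Abelian group of unitaries on $k$ qubits, containing no scalar other than $I$. Then $G$ is transversal on an exact qubit code of length $O(k+t+\log|G|)$ that corrects $t$ erasures. At any fixed positive relative distance, length $\Omega(k+\log|G|)$ is necessary.*

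*Proof.* Take $n\ge\max\{k,26t,8\ln|G|\}$ and $u_i=\mathrm{diag}(1,\xi_i)$, with independent uniform characters $\xi_i$ of $G$. For $g\ne1$, the variable $\sin^2(\pi|u_i(g)|)$ has mean $1/2$. By Hoeffding's inequality and a union bound, some choice of characters makes its sum over $i$ at least $n/4$ for every $g\ne1$. Then $a(g)\ge n/(4\pi)>n/13$, and Theorem 6 applies.

Conversely, take an exact code of length $n$ that corrects $t\ge16$ erasures. Cover $PU(2)$ by $(Cn/t)^3$ sets of diameter at most $t/(8n)$. By Theorem 2, two transversal gates in the same product of these sets have the same logical action up to phase. Hence $|G|\le(Cn/t)^{3n}$. Also $n\ge k$. ∎

For example, a logical rotation of order $2^{\Omega(n)}$ can be exactly transversal on an $n$-qubit code of constant rate and linear distance.

## VI. Discussion and outlook

For sites of bounded dimension, and up to a constant factor in length, the existence of exponentially accurate covariant codes reduces to a geometric property of the group action. Random symmetric unitaries suffice whenever that property holds. For $U(1)$ with suitable charges, covariance costs nothing in the asymptotic trade-off between rate and erasure fraction.

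Several questions remain open.

- For $1\ll t\ll n$, our bounds place $\log(1/\epsilon_*(n,t))$ between $\Omega(n)$ and $O(n\log(n/t))$. We do not know its order.
- Theorem 6 assumes a projectively faithful logical action. Without that assumption, the condition $\omega(\delta)=0$ gives exponentially small error by Theorem 5, but we have not shown that it gives exact codes.
- Theorem 4 uses the decomposition of depolarizing noise into random rotations. We do not have its analogue for erasures at all accuracies.
- For use in fault tolerance, one would want versions of Theorem 1 with efficient circuits and sparse checks.

## Appendix A: Proofs of the concentration lemmas

*Proof of Lemma 1.* We use the following result [25, Corollary 17]. Let $f$ be a real function on $U(m_1)\times\dots\times U(m_j)$ that is $\ell$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics. If all $m_i\ge D$, then under the Haar measure
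$$\Pr[f\ge\mathbb Ef+s]\le e^{-Ds^2/(12\ell^2)}.$$

For unit vectors $\phi,\psi$, the real and imaginary parts of $\langle\phi|V^\dagger OV|\psi\rangle$ are $2$-Lipschitz functions of the relevant blocks $U_\lambda$. The unit sphere of $L$ has a $1/4$-net of size at most $9^{2K}$. The norm of an operator is at most twice its largest matrix element between vectors of the net. A union bound over pairs of net vectors and over $\mathcal O$ proves the lemma. ∎

*Proof of Lemma 2.* It suffices to test the difference of the channels on a unit vector $\psi\in L\otimes R$ against a contraction $Y$ on the environment and $R$.

For erasure, expand $Y=\sum_AA\otimes Y_A$ in the Paulis $A$ on $E\otimes J$. Taking a normalized partial trace of $Y^\dagger Y\le I$ gives $\sum_AY_A^\dagger Y_A\le I$. By the Cauchy–Schwarz inequality, the two expectations differ by at most
$$\eta\sum_A\|Y_A\psi\|\le\eta\,d^{|E|}\dim J.$$

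Pauli noise has the Stinespring isometry $\sum_a\sqrt{p_a}\,O_a\otimes|a\rangle$. By Hoeffding's inequality, conditioning on $O_a\in\mathcal A$ changes it by $2^{-\Omega(N)}$ in operator norm. After conditioning, $Y$ pulls back to
$$\sum_{a,b}\sqrt{p_ap_b}\ O_a^\dagger O_b\otimes\langle a|Y|b\rangle.$$
Each $O_a^\dagger O_b$ is a Pauli of weight at most $w$, up to a phase. Expanding the contraction $\langle a|Y|b\rangle$ on $J$ as above bounds the total difference by $\eta\dim J\sum_{a,b}\sqrt{p_ap_b}\le|\mathcal A|\,\eta\dim J$. ∎

## Appendix B: The optimal error for one erasure

### 1. Lower bound

For a minimal dilation, the unitary $w$ in the proof of Theorem 2 is unique. It therefore defines a representation of $U(1)$, and hence a charge operator on $J$.

Choose logical charge eigenvectors $\psi_0,\psi_1$ with different charges, and rescale all charges so that their difference is one. In the state $V\psi_x$, measure each qubit in its charge basis and measure the charge of $J$. The outcomes $y\in\{0,1\}^n$ and $e$ satisfy $q\cdot y+e=b+x$ for a constant $b$.

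Consider the linear equations
$$z\cdot(y-y')=x-x',$$
one for each pair of possible triples $(y,e,x)$ and $(y',e,x')$ with the same $e$. They have the solution $z=q$, and all coefficients and right-hand sides lie in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, they also have a solution with all $|z_i|\le n^{n/2}$.

For that solution, $x-z\cdot y$ is a function $\varphi(e)$ of $e$ alone, and $|\varphi|\le1+n^{n/2+1}$. The expectation of $z\cdot y+\varphi(e)$ differs by one between the two inputs. Each of its terms is visible to the environment after a single erasure. Therefore
$$1\le4\epsilon\,(2n^{n/2+1}+1).$$

### 2. Construction

Alon and Vũ [26] proved that there are invertible $m\times m$ matrices with entries in $\{0,1\}$ whose inverses have an entry of modulus $m^{(1/2+o(1))m}$. Let $y_1,\dots,y_m$ be the columns of such a matrix, and suppose the large entry lies in column $i$ of the inverse. Let $y_{m+1}$ be the $i$th unit vector, and let $y_{m+2}=0$.

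Up to scale, these points have a unique affine dependency
$$\sum_jc_jy_j=0,\qquad\sum_jc_j=0.$$
Scale the $c_j$ to coprime integers. The ratios $-c_j/c_{m+1}$ for $j\le m$ form column $i$ of the inverse, so
$$T:=\sum_{c_j>0}c_j\ge\max_j|c_j|\ge m^{(1/2-o(1))m}.$$

Put $x_j=1$ if $c_j>0$, and $x_j=0$ otherwise. Choose integers $\ell_j$ with $\sum_jc_j\ell_j=1$. Then $\sum_jc_j(x_j-T\ell_j)=0$, so there are rational numbers $q_0,q_1,\dots,q_m$ with
$$q_0+q\cdot y_j=x_j-T\ell_j\qquad\text{for all }j.\tag{B1}$$
Reduce each $q_i$ modulo $T$ into $[0,T)$. This changes $\ell_j$ by an integer affine function of $y_j$. It therefore preserves $\sum_jc_j\ell_j=1$, and it ensures $|\ell_j|\le m+1$.

We store the integer $\ell_j$ in a small register. Let $B=\lceil\sqrt{m+1}\rceil$. For $|\ell|\le m+1$, write $\ell=B\alpha+\beta$, where $\alpha$ is the random rounding of $\ell/B$ to a neighboring integer with mean $\ell/B$. Then $|\alpha|,|\beta|\le B$ and $\mathbb E\beta=0$.

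Take two blocks of $4B$ qubits, with charge $TB$ per qubit in the first and $T$ per qubit in the second. Let $|D_w\rangle$ be the uniform superposition of strings of weight $w$ in a block, and put
$$|\Gamma_\ell\rangle=\sum_\alpha\sqrt{\Pr(\alpha)}\ |D_{2B+\alpha}\rangle|D_{2B+\beta}\rangle.$$
This state has charge $T\ell$ plus a constant, so its one-qubit marginals are diagonal. The probability of the outcome $1$ is $\frac12+\ell/(4B^2)$ in the first block and $\frac12$ in the second.

Let $|\bar j\rangle$ be orthonormal codewords of an exact distance-two code on $O(\log m)$ neutral qubits. Define
$$V|x\rangle=\sum_{j:\,x_j=x}\sqrt{|c_j|/T}\ |y_j\rangle|\Gamma_{\ell_j}\rangle|\bar j\rangle,\qquad x\in\{0,1\}.$$
By (B1), this state has charge $x$ plus a constant. Multiplying all charges, including the logical one, by a common denominator gives a $U(1)$-covariant code.

The labels $\bar j$ remove all terms with $j\ne j'$ from every one-qubit marginal. So the environment channel measures $x$ and prepares a state $\rho_x$. For a label qubit, $\rho_0=\rho_1$ because the label code has distance two. For a qubit of the first register, $\rho_0=\rho_1$ because $\sum_jc_jy_j=0$.

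The mean of $\ell_j$ differs by $1/T$ between the two codewords. For the remaining qubits, $\rho_0$ and $\rho_1$ are therefore diagonal, with entries in $[\frac14,\frac34]$ that differ by at most $1/T$. Their purified distance is $O(1/T)$. Joint concavity of the fidelity and Eq. (2) give worst-case error $O(1/T)$.

The length is $m+O(\sqrt m)$. Padding with neutral qubits gives $\epsilon_*(n,1)\le n^{-(1/2-o(1))n}$ for all large $n$, which completes the proof of Theorem 3. ∎
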